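\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Velocity Error Bound for Annealed Langevin Flow ODE Sampling, and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{huang} estimates the velocity of a probability-flow ODE from $n$ importance-weighted annealed Langevin particles, and states that the mean squared error is $\mathcal O(1/n)$ when the target is a compactly supported law convolved with $N(0,\sigma^2I_d)$. We give a short elementary proof of this bound under one explicit condition on Gaussian tails. The condition always holds for $\sigma\le1$, and it holds for every $\sigma$ if the annealing is long enough. The proof covers the sampler as it is run, with estimated weights and adaptive resampling, although these weights can have infinite variance. Some added condition is unavoidable: for every $\sigma>1$ we give counterexamples to the statement as printed. For small steps without resampling, our condition is also necessary, apart from its boundary case.
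\end{abstract}

\section{Introduction}

We study the sampling of a density $\rho$ on $\bR^d$ that is known up to a constant factor. A stochastic interpolant \citep{albergo} provides an ODE that carries a standard Gaussian to $\rho$, but its velocity involves a posterior mean that has to be estimated. The ALMC-ODE method of \citet{huang} does this with $n$ annealed Langevin particles. Each is weighted by $\rho/\hat p_K$, where $\hat p_K$ is the average of the $n$ transition densities used in the last step.

The main error bound of that paper, its Proposition~3, asserts a mean squared error (MSE) of order $1/n$ whenever $\rho$ is a compactly supported law convolved with $N(0,\sigma^2I_d)$ and the Langevin steps are small. The six-step argument in its Appendix~C goes through reciprocal moments of the weights. It treats the weighted particles as i.i.d.\ (Step~4), and it takes the particles to be bounded and the weights to be square integrable (Step~6). The sampler does not have these properties. In particular, the weights have infinite variance when the last step size is below $\sigma^2/4$.

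The statement as printed turns out to be false for $\sigma>1$, so it cannot be proved without some restriction. We establish the following.
\begin{itemize}
\item The $\mathcal O(1/n)$ bound holds, for all $n\ge1$ and any resampling threshold, if the tail width $\tau$ of the posterior is less than an explicit number $r$ (Proposition~\ref{upper}). This gives the original statement in full for $\sigma\le1$, and for every $\sigma$ once the number of annealing steps is large (Corollary~\ref{range}).
\item If $\tau>r$, the steps are small and there is no resampling, then the MSE is at least $n^{-r^2/\tau^2-o(1)}$ (Proposition~\ref{lower}). Hence the original statement is valid for all its admissible parameters exactly when $\sigma\le1$.
\item If one grants i.i.d.\ particles and square-integrable weights, as the earlier argument does, then the single inequality \eqref{iid} replaces its six steps, for every $\sigma$.
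\end{itemize}
The proof of Proposition~\ref{upper} has two ingredients. Splitting each weight as $w=\frac{w}{1+w}+\frac{w^2}{1+w}$ bounds the error by one integral, and counting particles in unit cubes bounds the integrand. The only result quoted is the Chernoff bound.

\paragraph{Related work.}
The unbiasedness identity for mixture weights is due to \citet{veach}; see also \citet{owen}. Our splitting is a smooth form of the weight truncation used by \citet{ionides} and \citet{chatterjee}. On the event that the denominator is small we bound a weighted mean by its largest term, as \citet{doukhan} do. Dividing by a kernel estimate to obtain a quadrature rule is studied by \citet{delyon}. For i.i.d.\ samples, MSE bounds with unbounded test functions are given by \citet{agapiou} and \citet{deligiannidis}, whose $1/n$ rates require square-integrable weights.

The closest results for random proposals are those of \citet{crucinio}, who treat marginal sequential Monte Carlo with bounded weights and test functions, and \citet{aeckerle}, who also truncate conditionally on the proposal. The latter obtain $L^1$ bounds that contain the estimation error of the proposal or use a defensive mixture, and a lower bound with a target that varies with $n$. \citet{duan} analyze a different Langevin velocity estimator. We do not use any of these error bounds.

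Section~\ref{setup} defines the estimator, Section~\ref{error} states the results, and Section~\ref{conclusion} lists what remains open. The main proofs are in the appendices.

\section{Sampling via Flow ODE}\label{setup}

\subsection{The Velocity Field}

Consider the interpolant $\alpha(t)Z+\beta(t)X$, where $Z\sim N(0,I_d)$ and $X\sim\rho$ are independent. Fix $x\in\bR^d$ and a time $t$ with $\alpha(t)\neq0$, and put
\[
g(y)=\exp\Bigl\{-\frac{|x-\beta(t)y|^2}{2\alpha(t)^2}\Bigr\},\qquad
\nu=\frac{g\rho}{\int g\rho},\qquad
v^\star=\int y\,\nu(y)\,\diff y .
\]
The velocity at $(t,x)$ equals $(\dot\alpha/\alpha)x+(\dot\beta-\dot\alpha\beta/\alpha)v^\star$. Only $v^\star$ has to be estimated, and like \citet{huang} we state the bounds for it. The ODE is solved on a finite grid in $[\epsilon,1-\epsilon]$ starting at $\epsilon$, so bounds at each fixed $t$ give a bound over the whole grid.

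\subsection{Annealed Langevin Monte Carlo}

Let $\pi_0$ be the standard Gaussian density. For $1\le k\le K$, let $\pi_k$ be the probability density proportional to $\pi_0^{1-\lambda_k}\rho^{\lambda_k}$, where $\lambda_k\in[0,1]$ and $\lambda_K=1$. Given step sizes $\delta_k>0$, set
\[
T_k(y)=y+\delta_k\nabla\log\pi_k(y),\qquad h_k=\sqrt{2\delta_k},
\]
and let $\mu_k(y,\cdot)$ be the density of $N(T_k(y),h_k^2I_d)$. Algorithm~\ref{alg} is the sampler of \citet{huang}, indexed as in equations (2.16)--(2.20) of that paper. Its effective sample size threshold $\theta$ may depend on $n$. Taking $\theta\le1$ switches resampling off.

\begin{algorithm}[ht]
\caption{ALMC \citep{huang}}\label{alg}
\begin{algorithmic}[1]
\State Draw $Y_0^1,\dots,Y_0^n$ independently from $\pi_0$.
\For{$k=1,\dots,K$}
\State Set $X_k^i=T_k(Y_{k-1}^i)+h_k\xi_k^i$, with fresh independent $\xi_k^i\sim N(0,I_d)$.
\State Set $Q_k=n\hat p_k=\sum_j\mu_k(Y_{k-1}^j,\cdot)$ and $w_k^i=\pi_k(X_k^i)/Q_k(X_k^i)$.
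\State If $(\sum_iw_k^i)^2/\sum_i(w_k^i)^2<\theta$, draw $Y_k^1,\dots,Y_k^n$ independently from the points $X_k^i$ with probabilities proportional to $w_k^i$. Otherwise set $Y_k^i=X_k^i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The estimator uses the particles that carry the weights $\rho/\hat p_K$, namely $X_i=X_K^i$. After constant factors are cancelled, it reads
\begin{equation}\label{est}
\hat v=\frac1D\sum_{i=1}^nw_iX_i,\qquad w_i=\frac{\nu(X_i)}{Q_K(X_i)},\qquad D=\sum_{i=1}^nw_i .
\end{equation}
Let $\cF_k$ be the history up to the end of step $k$. Given $\cF_{k-1}$, the $X_k^i$ are independent and their densities sum to $Q_k$. Therefore
\begin{equation}\label{balance}
\bE\Bigl[\,\sum_i\frac{\phi(X_k^i)}{Q_k(X_k^i)}\Bigm|\cF_{k-1}\Bigr]=\int\phi
\end{equation}
for any nonnegative or integrable $\phi$, which may depend on $\cF_{k-1}$. Since the particles are exchangeable, \eqref{balance} shows that $v^\star$ equals the ratio $\bE[X_1(g\rho/\hat p_K)(X_1)]/\bE[(g\rho/\hat p_K)(X_1)]$, which is how \citet{huang} defines it.

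\section{Error Analysis}\label{error}

\begin{assump}\label{ass}
The target $\rho$ is the convolution of $N(0,\sigma^2I_d)$, $\sigma>0$, with a probability measure on $\{|y|\le R\}$. The step sizes satisfy $\delta_k<\min(1,\sigma^2)$.
\end{assump}

This follows from the hypotheses of \citet[Proposition~3]{huang}, where the step condition is $\delta_k<\min(\epsilon,\sigma^2)$. Below, $C$ denotes a constant that may change from line to line. It may depend on the target, the schedule, the interpolant and $(t,x)$, but not on $n$ or $\theta$.

\paragraph{Tail widths.}
Define
\[
\tau^{-2}=\sigma^{-2}+\frac{\beta(t)^2}{\alpha(t)^2},\qquad
\sigma_k^{-2}=1-\lambda_k+\lambda_k\sigma^{-2},\qquad
a_k=1-\frac{\delta_k}{\sigma_k^2}\in(0,1).
\]
Differentiating the convolution gives $|\nabla\log\rho(y)+y/\sigma^2|\le R/\sigma^2$. It follows that
\begin{equation}\label{tails}
\begin{gathered}
|T_k(y)-a_ky|\le R,\\
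\log\nu(y)=-\frac{|y|^2}{2\tau^2}+\mathcal O(1+|y|),\qquad
\log\pi_k(y)=-\frac{|y|^2}{2\sigma_k^2}+\mathcal O(1+|y|).
\end{gathered}
\end{equation}
We track the width of the particle cloud by
\begin{equation}\label{width}
s_0=1,\qquad s_k^2=\min\{a_k^2s_{k-1}^2+h_k^2,\ \sigma_k^2\},\qquad r=a_Ks_{K-1}+h_K .
\end{equation}
When resampling is switched off, the entry $\sigma_k^2$ is omitted from the minimum.

\begin{proposition}\label{upper}
Under Assumption~\ref{ass}, if $\tau<r$, then
\begin{equation}\label{mse}
\bE|\hat v-v^\star|^2\le\frac Cn\qquad\text{for all }n\ge1 .
\end{equation}
\end{proposition}

\begin{corollary}\label{range}
Under Assumption~\ref{ass}, the bound \eqref{mse} holds in both of the following cases.
\begin{enumerate}
\item[(i)] $\tau\le1$. This includes every time $t$ and every schedule when $\sigma\le1$.
\item[(ii)] $\sigma$ and $t$ are arbitrary, $\delta_k=\delta$, $\lambda_k=\lambda(k/K)$ for a continuous function $\lambda$, and $K\ge K_0(\sigma,\delta,\lambda)$.
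\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{proofupper} and~\ref{proofrange}.

\paragraph{Necessity of the tail condition.}
If the posterior is too wide, an isolated particle can receive enough weight to move the estimate by a constant, and this happens with probability much larger than $1/n$. Appendix~\ref{prooflower} proves the following.

\begin{proposition}\label{lower}
Under Assumption~\ref{ass}, suppose that resampling is switched off and that $h_K\le a_Ks_{K-1}$. If $\tau>r$, then for all large $n$,
\[
\bE|\hat v-v^\star|^2\ge n^{-r^2/\tau^2}\,\ee^{-C\sqrt{\log n}} .
\]
\end{proposition}

For example, take any target with $\sigma=2$, the interpolant $\alpha=1-t$, $\beta=t$, and $t=\epsilon=0.1$, $K=10$, $\delta_k=0.02$, $\theta=1$. All hypotheses of \citet[Proposition~3]{huang} hold. Here $h_K=0.2$, $a_K=0.995$ and $1\le s_{K-1}^2\le1.36$. Thus $r<1.37$, while $\tau^2=324/85$, so the MSE exceeds $n^{-1/2}$ for large $n$.

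There is a similar counterexample for each $\sigma>1$ and each $K$. Choose $t=\epsilon$ so small that $\tau>1$, and note that $h_K\to0$ and $a_Ks_{K-1}\to1$ as the step sizes tend to zero.

\paragraph{The i.i.d.\ model.}
For comparison, grant the working hypotheses of the earlier proof. The $X_i$ are i.i.d.\ with finite variance, and the weight is a fixed function $w>0$ with $\bE w(X_1)^2<\infty$. Take an interior time, with $\beta(t)\ne0$. Put $c_i=(gw)(X_i)/\bE(gw)(X_1)$, so that $\hat v=\sum c_iX_i/\sum c_i$ and $v^\star=\bE c_1X_1$, and put $f_i=X_i-v^\star$. Either $\sum c_i\ge n/2$, or all the indicators below equal one and we can use $|\hat v-v^\star|\le\max_i|f_i|$. Hence
\begin{equation}\label{iid}
|\hat v-v^\star|^2\le4\Bigl|\frac1n\sum_ic_if_i\Bigr|^2+\sum_i|f_i|^2\,\one\Bigl\{\sum_{j\ne i}c_j<\frac n2\Bigr\}.
\end{equation}
The first term has mean $4\bE|c_1f_1|^2/n$, which is finite because $g(y)(1+|y|)$ is bounded. Since $\bE c_1=1$, some $\gamma>0$ has $q=\ee^{\gamma/2}\bE\ee^{-\gamma c_1}<1$. By independence and Markov's inequality, the second term has mean at most $n\ee^{\gamma/2}q^{n-1}\bE|f_1|^2$. This proves \eqref{mse} in the i.i.d.\ model.

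This model does not describe Algorithm~\ref{alg}. By \eqref{balance}, the weight $\rho/\hat p_K$ has second moment $\bE\int\rho^2/\hat p_K$. For each realization of $\hat p_K$, the logarithm of the integrand is $(\frac1{4\delta_K}-\frac1{\sigma^2})|y|^2+\mathcal O(1+|y|)$. The integral is therefore infinite when $\delta_K<\sigma^2/4$.

\section{Conclusion}\label{conclusion}

The ALMC velocity estimator has MSE of order $1/n$ when $\tau<r$, even if its weights have infinite variance. Short annealing with small steps can violate this condition and lose the rate when $\sigma>1$, and longer annealing restores both. We have not settled the case $\tau=r$. Nor have we determined the exact threshold when resampling is used or when $h_K>a_Ks_{K-1}$. As in the original statement, the bound is pointwise in $x$, and we make no claim about how its constant grows with $d$ or $K$.

\appendix

\section{Proof of Proposition~\ref{upper}}\label{proofupper}

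We use the Chernoff bound \citep[Theorem~2.3]{mcdiarmid}: if $S$ is a sum of independent $[0,1]$-valued variables and $M=\bE S$, then $\bP(S<M/2)\le\ee^{-M/8}$. For quantities that depend on $z\in\bR^d$, we write $F\lesssim F'$ if $F\le\ee^{C(1+|z|)}F'$ with $C$ independent of $z$.

\paragraph{Step 1: Splitting the weights.}
Condition on $\cF_{K-1}$. Put
\[
f(y)=y-v^\star,\qquad u=\frac{\nu}{\nu+Q_K},\qquad J=\int|f|^2u\,\nu,
\]
and write $f_i=f(X_i)$ and $u_i=u(X_i)=w_i/(1+w_i)$. Since $w_i=u_i+w_iu_i$ and $\sum w_iu_i\le D$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\sum_iw_if_i\Bigr|^2\le(1+D)\Bigl(\Bigl|\sum_iu_if_i\Bigr|^2+\sum_iw_iu_i|f_i|^2\Bigr).
\]
The last sum has mean $J$ by \eqref{balance}. The sum $\sum u_if_i$ has independent terms and $u_i^2\le w_iu_i$, so its variance is at most $J$. Because $\int f\nu=0$, its mean is $-\int fu\,\nu$, whose squared norm is at most $J$ by Jensen's inequality. Removing the conditioning, we obtain
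\begin{equation}\label{ratio}
\bE\Bigl[\frac{D^2}{1+D}\,|\hat v-v^\star|^2\Bigr]\le3\,\bE J .
\end{equation}

\paragraph{Step 2: The weight in a cube.}
Let $B(z)$ be the cube of side one centered at $z$, and let $N_k(z)$ be the number of indices $i$ with $Y_k^i\in B(z)$. Let $\kappa_k(z',z)$ be the infimum of $\mu_k$ on $B(z')\times B(z)$. It is at most one because $\mu_k(y,\cdot)$ is a density, and \eqref{tails} gives
\begin{equation}\label{kappa}
\kappa_k(z',z)\ge\exp\Bigl\{-\frac{|z-a_kz'|^2}{2h_k^2}-C(1+|z|+|z'|)\Bigr\}.
\end{equation}
For any $z'$, set
\[
M=\kappa_k(z',z)N_{k-1}(z'),\qquad L_k(z)=\sum_i\frac{\one\{X_k^i\in B(z)\}}{Q_k(X_k^i)} .
\]
Then $Q_k\ge M$ on $B(z)$. Given $\cF_{k-1}$, the product $ML_k(z)$ is thus a sum of independent $[0,1]$-valued variables, and its mean is $M$ by \eqref{balance}. Hence
\begin{equation}\label{volume}
\bP\bigl(L_k(z)<\tfrac12\bigm|\cF_{k-1}\bigr)\le\ee^{-M/8},
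\end{equation}
which also holds trivially if $M=0$. When $L_k(z)\ge\frac12$, the cube contains at least $M/2$ of the $X_k^i$, and their weights $w_k^i$ sum to at least $\frac12\inf_{B(z)}\pi_k$.

\paragraph{Step 3: Counting particles.}
We show that for some $p=1+\eta\in(1,2]$, the function $\psi(m)=(1+m)^{-p}$ satisfies
\begin{equation}\label{count}
\bE\,\psi(N_k(z))\lesssim\bigl(n^{-1}\ee^{|z|^2/(2s_k^2)}\bigr)^p,\qquad0\le k<K .
\end{equation}

We first choose $\eta$. On the event $\Omega_k=\{N_{k-1}(0)\ge1\}$ we have $Q_k(y)\ge\ee^{-C(1+|y|^2)}$. So for a small fixed $\eta\in(0,1]$, $\int\pi_k^{1+\eta}Q_k^{-\eta}\le C$ on $\Omega_k$ for every $k$. The total weight $D_k=\sum_iw_k^i$ satisfies $D_k^p\le\sum_i(w_k^i)^p+\sum_iw_k^i(D_k-w_k^i)^\eta$. Conditional independence, Jensen's inequality and \eqref{balance} then give
\begin{equation}\label{total}
\bE[D_k^p\mid\cF_{k-1}]\le\int\pi_k^{1+\eta}Q_k^{-\eta}+1\le C\qquad\text{on }\Omega_k .
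\end{equation}

We now use induction on $k$. By the Chernoff bound, a binomial variable $S$ has $\bE\psi(S)\le C\psi(\bE S)$. This proves \eqref{count} for $k=0$. For $k\ge1$, put $b=\inf_{B(z)}\pi_k$ and suppose $L_k(z)\ge\frac12$. If step $k$ does not resample, then $N_k(z)\ge M/2$. If it does, then $N_k(z)$ is conditionally binomial with mean at least $nb/(2D_k)$. Combining these cases with \eqref{volume} yields
\[
\bE\psi(N_k(z))\le\bP(\Omega_k^c)+C\,\bE\psi(M)+C(nb)^{-p}\,\bE[D_k^p\one_{\Omega_k}],
\]
where the last term is absent if resampling is switched off.

The first term is at most $\bE\psi(N_{k-1}(0))\le Cn^{-p}$. The last is $\lesssim(n^{-1}\ee^{|z|^2/(2\sigma_k^2)})^p$ by \eqref{tails} and \eqref{total}. For the middle term, use $\psi(M)\le\kappa_k(z',z)^{-p}\psi(N_{k-1}(z'))$ with
\[
z'=\frac{a_ks_{k-1}^2\,z}{a_k^2s_{k-1}^2+h_k^2},\qquad\text{for which}\qquad
\frac{|z'|^2}{s_{k-1}^2}+\frac{|z-a_kz'|^2}{h_k^2}=\frac{|z|^2}{a_k^2s_{k-1}^2+h_k^2}.
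\]
By \eqref{kappa}, the induction hypothesis and \eqref{width}, all three terms obey \eqref{count}.

\paragraph{Step 4: Combining the bounds.}
Given $z$, take $z'=s_{K-1}z/r$, so that $z-a_Kz'=h_Kz/r$. By \eqref{tails} and \eqref{kappa}, $\nu(z)\lesssim\ee^{-|z|^2/(2r^2)}\lesssim\kappa_K(z',z)$. Since $Q_K(z)\ge\kappa_K(z',z)N_{K-1}(z')$, Jensen's inequality and \eqref{count} give
\[
\bE\,u(z)\lesssim\bE\frac1{1+N_{K-1}(z')}\lesssim\frac1n\,\ee^{|z|^2/(2r^2)} .
\]
Integrating against $|f|^2\nu$ and using $\tau<r$, we get $\bE J\le C/n$.

Let $G=\{L_K(0)\ge\frac12\}$. On $G$ we have $D\ge\frac12\inf_{B(0)}\nu>0$, so \eqref{ratio} gives $\bE[|\hat v-v^\star|^2\one_G]\le C/n$. Also $\bP(G^c)\le Cn^{-1-\eta}$, by \eqref{volume} and \eqref{count} with $z=z'=0$.

On $G^c$ we use $|\hat v-v^\star|\le H:=\max_i|f_i|$. Resampling creates no new points, and $|T_k(y)|\le|y|+R$. So $H$ is at most $C$ times one plus the largest norm of the $(K+1)n$ standard Gaussian vectors $Y_0^i,\xi_k^i$. In particular $\bE H^m\le C_mn$ for every $m>0$. Splitting according to whether $H^2\le n^\eta$ gives
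\[
\bE[H^2\one_{G^c}]\le n^\eta\,\bP(G^c)+n^{-2}\,\bE H^{2+4/\eta}\le C/n .
\]
This proves \eqref{mse}. \qed

\section{Proof of Corollary~\ref{range}}\label{proofrange}

If $0<s\le\sigma_k$, then $a_k^2s^2+h_k^2\ge s^2$, because $a_k^2\ge1-2\delta_k/\sigma_k^2$. For such $s$ it follows that
\[
a_ks+h_k>s,\qquad(s^2-s_k^2)_+\le a_k^2\,(s^2-s_{k-1}^2)_+ .
\]
Taking $s=\min(1,\sigma)$ shows that $s_k\ge s$ for all $k$, and so $r>\min(1,\sigma)$. Since $\tau\le\sigma$ always holds, this proves (i).

In case (ii), $a_K$ and $h_K$ do not depend on $K$, and $a_K\sigma+h_K>\sigma$. Fix $s\in(0,\sigma)$ with $a_Ks+h_K>\sigma$. By continuity of $\lambda$, the number of consecutive final steps with $\sigma_k\ge s$ tends to infinity with $K$. Also $a_k\le1-\delta/\max(1,\sigma^2)$. Hence $\liminf_Ks_{K-1}\ge s$, and $r>\sigma\ge\tau$ for all large $K$. \qed

\section{Proof of Proposition~\ref{lower}}\label{prooflower}

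Write $s=a_Ks_{K-1}$, $h=h_K$, $Q=Q_K$ and $\ell=\sqrt{2\log n}$, and let $e_1$ be the first coordinate vector. Put $\phi(y)=e_1\cdot(y-v^\star)-1$ and $c_0=2\int|\phi|\nu$. Fix $b>0$ such that $\phi(y)>c_0$ whenever $e_1\cdot y\ge b-1$. Throughout, $n$ is large.

\paragraph{Step 1: A ball where the weights are of order one.}
By \eqref{tails}, the centers $T_K(Y_{K-1}^j)$ lie within $KR$ of independent vectors $Z_j\sim N(0,s^2I_d)$. Let $\zeta_j=e_1\cdot Z_j$. With probability tending to one,
\begin{equation}\label{typical}
\max_j|Z_j|\le2s\ell,\qquad\max_j\zeta_j\le s\ell,\qquad\sum_j\ee^{\ell\zeta_j/s}\le\ell n^2,\qquad Q(be_1)\ge\nu(be_1).
\end{equation}
The first two claims follow from Gaussian tail bounds. The third is Markov's inequality, as the sum has mean $n^2$. The fourth follows from the law of large numbers.

Condition on $\cF_{K-1}$ and assume \eqref{typical}. Since $r=s+h$ and $h\le s$,
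\[
\frac{(r\ell-\zeta_j)^2}{2h^2}\ge\frac{\ell^2}2+\frac{\ell(s\ell-\zeta_j)}h\ge\frac{3\ell^2}2-\frac{\ell\zeta_j}s .
\]
Therefore $Q(r\ell e_1)\le\ee^{C\ell}n^{-3}\sum_j\ee^{\ell\zeta_j/s}\le\ee^{C\ell}/n$. On the other hand, \eqref{tails} gives
\begin{equation}\label{nulower}
\nu(y)\ge\ee^{-C\ell}n^{-r^2/\tau^2}\qquad\text{for }|y|\le r\ell+1 .
\end{equation}
As $r<\tau$, the ratio $\nu/Q$ exceeds $2$ at $r\ell e_1$. It is at most $1$ at $be_1$, so it equals $2$ at some point of the segment between them.

The gradient $\nabla\log Q(y)$ is a convex combination of the vectors $(T_K(Y_{K-1}^j)-y)/h^2$, and $|\nabla\log\nu(y)|\le C(1+|y|)$. Thus $\log(\nu/Q)$ is $C\ell$-Lipschitz on $\{|y|\le r\ell+1\}$. Around the point just found there is consequently a ball $A$ of radius $1/(C\ell)\le1$ on which $1\le\nu/Q\le4$ and $\phi>c_0$.

\paragraph{Step 2: One particle in the ball moves the estimate.}
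Consider the events
\[
E_i=\Bigl\{X_i\in A,\ \sum_{j\ne i}w_j|\phi(X_j)|\le c_0\Bigr\}.
\]
A particle $X_j\in A$ has $w_j\phi(X_j)>c_0$. So the $E_i$ are disjoint, and on each of them $\sum_jw_j\phi(X_j)>0$, which means $e_1\cdot(\hat v-v^\star)>1$. By conditional independence, Markov's inequality and \eqref{balance}, $\bP(E_i\mid\cF_{K-1})\ge\frac12\bP(X_i\in A\mid\cF_{K-1})$. Summing over $i$ and using \eqref{nulower},
\[
\bP\bigl(|\hat v-v^\star|>1\bigm|\cF_{K-1}\bigr)\ge\frac12\int_AQ\ge\frac18\int_A\nu\ge\ee^{-C\ell}n^{-r^2/\tau^2}.
\]
Since \eqref{typical} has probability at least $\frac12$ for large $n$, the proposition follows. \qed

\end{document}
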